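# Worst-case equity in highway toll allocation: a dyadic method and sharp bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The tolls collected on a linear highway with $n$ segments have to be divided among those segments. Soto-Rodríguez, Casas-Méndez and Saavedra-Nieves (arXiv:2506.22475) describe the additive methods that always select a core allocation, and compare the equity of three methods on a Spanish dataset. We ask how much more unequal than the egalitarian core allocation such a stable and additive method can be, and which one is best in the worst case.

For the largest payoff, the answer is a new rule, the Segments Dyadic Sharing method. If trips have at most $L$ segments, with $2^m\le L\le 2^{m+1}$, its worst-case ratio over all highways is exactly $m+L/2^m$, and no stable and additive method does better. It is the only stable, additive and location independent method that is optimal for every $L$. For the Gini index $G$, the Segments Equal Sharing method always attains a fraction $\sqrt2-1$ of the largest value of $1-G$ in the core, and this constant is sharp for that method. The corresponding fraction for the proportional and compensated methods is of order $n^{-1/2}$.

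**Highlights**

- Toll allocation methods are compared by their worst-case equity.
- A dyadic method minimizes worst-case concentration among stable and additive methods, and is characterized axiomatically.
- Equal sharing has the sharp Gini guarantee $\sqrt2-1$.
- Proportional and compensated sharing have no constant Gini guarantee.

## 1. Introduction

A driver who crosses several concessions often pays a single toll, which the operators must then divide. Two requirements on the division are natural. No group of operators should receive less than the revenue from the trips that it serves alone. The result should also be the same whether accounts are settled after each trip or once a year. These requirements are stability and additivity. This paper studies how much equity can be guaranteed along with them.

Cooperative games have been used to share highway costs among users, for instance by Kuipers et al. (2013). The division of toll revenue among segments was modelled by Wu et al. (2024), whose Segments Equal Sharing (SES) method is the Shapley value of an associated game. Soto-Rodríguez et al. (2025) add the Segments Proportional Sharing (SPS) and Segments Compensated Sharing (SCS) methods, and place all three in a family defined by weights on trips. On the AP68 highway, they find that SPS has the lowest Gini index and SCS the highest. Shan and Chu (2026) extend the three methods to general networks.

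These works do not address whether any method is reliably equitable when traffic changes. There is a natural benchmark for this question. The game is convex, so its core contains an allocation that Lorenz dominates all the others (Dutta and Ray, 1989). That allocation is not additive. We measure how far from it a method can be on its least favourable toll matrix. Bonchiş and Istrate (2012) also take a worst-case view of fairness, but they fix the game and look for its least fair core allocation.

Our main result concerns the largest payoff. We introduce the Segments Dyadic Sharing (SDS) method, which divides each toll into powers of $1/2$ and gives the larger pieces to the middle of the trip. For every bound on the length of trips, it has the smallest worst-case ratio, over all highways, of any stable and additive method. On a fixed highway with unrestricted trips, its ratio is at most $\log_2(n+1)$ and is within $1$ of the best in that class. The ratio of SES is $2\ln n+O(1)$, which is asymptotically about 39% larger. Our second result is the sharp Gini guarantee $\sqrt2-1$ for SES. No stable and additive method has a guarantee above $1/2$ on all highways.

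The closest quantitative work that we know of concerns load balancing, with trips as jobs and segments as machines. The halving argument of Azar et al. (1995), which can be run with intervals, already shows that logarithmic growth of the largest-payoff ratio is unavoidable. Bar-Noy et al. (2001) obtain the optimal online ratio $e$ when all intervals share an endpoint. Optimal oblivious ratios can be computed by linear programming (Applegate and Cohen, 2003), and our Proposition 3.1 is an elementary formula in that spirit. What we add is the exact optimum for intervals of bounded length, an explicit rule attaining it, and a characterization of that rule. For the Gini bound we adapt the covering argument used for the uncentred Hardy–Littlewood maximal function (Grafakos and Montgomery-Smith, 1997; Grafakos and Kinnunen, 1998).

Section 2 recalls the model. Section 3 defines the equity guarantees and the SDS method, which Section 4 characterizes. Section 5 treats the SES method, and Section 6 compares the existing methods. Section 7 evaluates the bounds for the AP68, and Section 8 concludes. An appendix shows that the axioms are independent.

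## 2. Preliminaries

### 2.1. Highway toll allocation problem

The segments are $N=\{1,\dots,n\}$, where $n\ge1$ may vary. A *trip* is a set $I=[h,k]=\{h,\dots,k\}$ with $1\le h\le k\le n$, and its *length* is $|I|$. A *toll matrix* $T$ gives a revenue $t_I\ge0$ for each trip. We write $\delta^I$ for the matrix with revenue $1$ on $I$ and $0$ elsewhere, and $\mathbf 1_S$ for the indicator vector of $S\subseteq N$. The set $\mathcal T^N_L$ consists of the nonzero matrices with $t_I=0$ whenever $|I|>L$.

A *method* $f$ assigns a vector $f(N,T)\in\mathbb R^N_+$ to each problem. Many methods have the form
$$f_i(N,T)=\sum_{I\ni i}\alpha^i_I\,t_I,\qquad \alpha_I^i\ge0,\qquad \sum_{i\in I}\alpha^i_I=1, \tag{1}$$
with weights that may depend on $n$ but not on $T$.

- The SES method $f^{Se}$ has weights $\alpha^i_I=1/|I|$.
- The SCS method $f^{Sc}$ also has the form (1). On a trip $[h,k]$ with $h<k$, it gives $h/n$ to segment $h$, $(n-k+1)/n$ to segment $k$, and $1/n$ to each segment in between.
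- The SPS method $f^{Sp}$ is not of the form (1). Put
$$z_i=\sum_{I\ni i,\ |I|\ge2}t_I,\qquad Q=\sum_{|I|\ge2}t_I,\qquad \beta=\frac{Q}{\sum_{|I|\ge2}|I|\,t_I}.$$
Then $f^{Sp}_i(N,T)=t_{\{i\}}+\beta z_i$, where the last term is $0$ if $Q=0$.

### 2.2. Cooperative game theory concepts

The *segments allocation game* is $v(S)=\sum_{I\subseteq S}t_I$. Its core $C(T)$ consists of the vectors $x$ with $\sum_{i\in N}x_i=v(N)$ and $\sum_{i\in S}x_i\ge v(S)$ for all $S$. The Harsanyi dividends of $v$ are nonnegative, which gives the following description.

**Theorem 2.1** (Derks et al., 2000; Soto-Rodríguez et al., 2025, Proposition 6.1). *A vector $x$ belongs to $C(T)$ if and only if there are numbers $\xi_{Ij}\ge0$, for $j\in I$, such that $\sum_{j\in I}\xi_{Ij}=t_I$ for every trip $I$ and $x_j=\sum_{I\ni j}\xi_{Ij}$ for every $j$.*

In particular, if we choose a trip $I_j\ni j$ for each $j\in S$, then
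$$\mathbf 1_S\in C\Big(\sum_{j\in S}\delta^{I_j}\Big). \tag{2}$$

The two basic properties are the following.

**Stability.** For every problem, $f(N,T)\in C(T)$.

**Additivity.** For all $N$, $T$ and $T'$, $f(N,T+T')=f(N,T)+f(N,T')$.

The stable and additive methods are exactly those of the form (1). Indeed, the map $c\mapsto f_i(N,c\,\delta^I)$ is additive and nonnegative, hence linear, and stability makes $f(N,\delta^I)$ a probability vector on $I$. The converse follows from Theorem 2.1.

## 3. Equity guarantees and a new toll allocation method

We compare a method with the core through the largest payoff, the smallest payoff and the Gini index
$$G(x)=\frac{\sum_{i,j}|x_i-x_j|}{2n\sum_i x_i}.$$
The Dutta–Ray allocation is optimal in the core for all three criteria.

**Definition 3.1.** The *concentration ratio*, the *floor guarantee* and the *Gini guarantee* of $f$ are
$$R_L(f,n)=\sup_{T\in\mathcal T^N_L}\frac{\max_i f_i(N,T)}{\min_{x\in C(T)}\max_i x_i},\qquad 
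\rho_L(f,n)=\inf_{T\in\mathcal T^N_L}\frac{\min_i f_i(N,T)}{\max_{x\in C(T)}\min_i x_i},$$
$$\Gamma(f,n)=\inf_{T\ne0}\ \min_{x\in C(T)}\frac{1-G(f(N,T))}{1-G(x)}.$$
In $\rho_L$, matrices with a zero denominator are omitted. We use $\Gamma$ only for methods that distribute the whole revenue. For unrestricted trips we write $R(f,n)=R_n(f,n)$.

Given a method of the form (1) and a vector $y\in\mathbb R^N$, put $\bar y_I=\sum_{i\in I}\alpha^i_Iy_i$.

**Lemma 3.1.** *Let $f$ be stable and additive, $T\in\mathcal T_L^N$ and $x\in C(T)$. Then*
$$\sum_j x_j\min_{I\ni j,\ |I|\le L}\bar y_I\ \le\ y\cdot f(N,T)\ \le\ \sum_j x_j\max_{I\ni j,\ |I|\le L}\bar y_I .$$

*Proof.* With the numbers of Theorem 2.1,
$$y\cdot f(N,T)=\sum_It_I\bar y_I=\sum_j\sum_{I\ni j}\xi_{Ij}\bar y_I,$$
and $\xi_{Ij}=0$ when $|I|>L$. ∎

**Proposition 3.1.** *Let $f$ be stable and additive. Put $A_{ij}=\max\{\alpha^i_I: i,j\in I,\ |I|\le L\}$, with $A_{ij}=0$ if there is no such trip. Then*
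$$R_L(f,n)=\max_i\sum_jA_{ij}.$$

*Proof.* Lemma 3.1 with $y=\mathbf 1_{\{i\}}$ gives $f_i(N,T)\le\sum_jA_{ij}x_j$ for every $x\in C(T)$. This proves the upper bound.

Now fix $i$. For each $j$, let $I_j$ be a trip attaining $A_{ij}$, or $I_j=\{j\}$ if there is none. For $T=\sum_j\delta^{I_j}$ we have $f_i(N,T)=\sum_jA_{ij}$, while $\mathbf 1_N\in C(T)$ by (2). ∎

Thus a weight $\alpha^i_I$ counts against segment $i$ at every segment of $I$, however distant. This suggests reducing the weight when the trip extends far from $i$. For an integer $d\ge1$, let
$$\omega(d)=2^{-\lceil\log_2d\rceil}.$$

**Definition 3.2.** The *Segments Dyadic Sharing* method is
$$f^{Sd}_i(N,T)=\sum_{h=1}^i\sum_{k=i}^n\omega\big(\max\{i-h+1,\ k-i+1\}\big)\,t_{[h,k]}.$$

**Proposition 3.2.** *The SDS method is stable and additive.*

*Proof.* We check that the weights on a trip of length $\ell$ sum to $1$. This is clear for $\ell=1$. Otherwise, let $P$ be the power of two with $P<\ell\le2P$.

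The numbers $p=i-h+1$ and $q=k-i+1$ satisfy $p+q=\ell+1$, so they cannot both exceed $P$. Hence exactly $2(\ell-P)$ segments have $\max\{p,q\}>P$, and each has weight $1/(2P)$. The other $2P-\ell$ segments have $P/2<\max\{p,q\}\le P$, and each has weight $1/P$. The total is $1$. ∎

**Example 3.1.** Trips of lengths $3$, $4$ and $5$ are divided as
$$\left(\tfrac14,\tfrac12,\tfrac14\right),\qquad\left(\tfrac14,\tfrac14,\tfrac14,\tfrac14\right),\qquad\left(\tfrac18,\tfrac14,\tfrac14,\tfrac14,\tfrac18\right).$$
Let $n=5$, with unit revenue on $[1,3]$, $[2,3]$, $[3,3]$, $[3,4]$ and $[3,5]$. Paying $1$ to every segment is stable. Segment $3$ receives $5/2$ under SDS, $13/5$ under SPS, $8/3$ under SES and $17/5$ under SCS.

The advantage of SDS concerns the worst case only. On $\delta^{[1,3]}$, for instance, SES is more equal. △

## 4. Characterization of the Segments Dyadic Sharing method

### 4.1. The optimal concentration ratio

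Define $\lambda$ on $[1,\infty)$ by
$$\lambda(x)=m+\frac{x}{2^m}\qquad\text{for }2^m\le x\le2^{m+1},\quad m=0,1,2,\dots$$
This is the linear interpolation of $1+\log_2x$ at the powers of two. It is increasing, concave and affine between consecutive integers, and $\lambda(x)\le1+\log_2x$. Since $\lambda(1)=1$ and $\lambda(d)-\lambda(d-1)=2\omega(d)$ for $d\ge2$,
$$2\sum_{d=1}^L\omega(d)=\lambda(L)+1. \tag{3}$$

**Theorem 4.1.**

1. *For all $n$ and $L$, $R_L(f^{Sd},n)\le\lambda(L)$, with equality if $n\ge2L-1$. Moreover, $R(f^{Sd},n)=\lambda\big(\frac{n+1}2\big)\le\log_2(n+1)$.*
2. *If $f$ is stable and additive and $L\le n$, then*
$$R_L(f,n)\ge\frac{(n+1)\lambda(L)-(2L-1)}{n}. \tag{4}$$
3. *Consequently, every stable and additive $f$ satisfies $\sup_nR_L(f,n)\ge\lambda(L)$ for every $L$, and $R(f,n)>R(f^{Sd},n)-1$ for every $n$.*

The lower bound rests on a weighting of the trip lengths. For real $\ell>0$ and integer $w\ge1$, put
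$$K(\ell,w)=\min\{\ell,(w+1-\ell)^+\}=(w+1-\ell)^+-(w+1-2\ell)^+ .$$

**Lemma 4.1.** *There are $\pi_1,\dots,\pi_L\ge0$ such that*
$$\sum_\ell\pi_\ell=\lambda(L),\qquad\sum_\ell\ell\,\pi_\ell=2L-1,\qquad\sum_\ell\pi_\ell K(\ell,w)\le w\quad\text{for all integers }w\ge1.$$

*Proof.* Write $L=\theta2^m$ with $1\le\theta<2$. Place mass $1$ at each of the real numbers $\theta,2\theta,\dots,2^m\theta$, and an additional mass $\theta-1$ at $1$. The total mass is $m+\theta=\lambda(L)$. The first moment is $\theta(2^{m+1}-1)+\theta-1=2L-1$.

The second expression for $K$ telescopes, and $K(1,w)=1$. Therefore
$$\sum_{s=0}^mK(2^s\theta,w)+(\theta-1)K(1,w)=(w+1-\theta)-(w+1-2L)^++\theta-1\le w.$$

Now divide each mass placed at a non-integer between the two neighbouring integers, keeping its mean. All masses remain in $[1,L]$, and the total mass and first moment are unchanged. Between consecutive integers, $K(\cdot,w)$ is a minimum of two affine functions, hence concave. So the weighted sum of $K(\cdot,w)$ does not increase. ∎

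*Proof of Theorem 4.1.* *Part 1.* In a trip containing $i$ and $j$, the SDS weight of $i$ is at most $\omega(|i-j|+1)$. Equality holds for the trip whose end segments are $i$ and $j$. Thus $A_{ij}=\omega(|i-j|+1)$ if $|i-j|<L$, and $A_{ij}=0$ otherwise. By (3),
$$\sum_jA_{ij}=\tfrac12\lambda(\min\{i,L\})+\tfrac12\lambda(\min\{n+1-i,L\}).$$
This is at most $\lambda(L)$, with equality at $i=L$ when $n\ge2L-1$. For $L=n$, concavity bounds it by $\lambda(\frac{n+1}2)$, and this value is attained at $i=\lfloor\frac{n+1}2\rfloor$. Proposition 3.1 gives the claims.

*Part 2.* Fix $i$ and $c>0$. The set $J_c=\{j:A_{ij}\ge c\}$ is the union of the trips $I\ni i$ with $|I|\le L$ and $\alpha^i_I\ge c$. It is therefore empty or an interval.

At most $\ell$ trips of length $\ell$ contain $i$. An interval of $w$ segments contains $(w+1-\ell)^+$ trips of length $\ell$. So at most $K(\ell,w)$ trips of length $\ell$ both contain $i$ and lie in such an interval. Lemma 4.1 gives
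$$\sum_{I\ni i,\ |I|\le L,\ \alpha_I^i\ge c}\pi_{|I|}\ \le\ |J_c|.$$
Integrating over $c>0$,
$$\sum_{I\ni i,\ |I|\le L}\pi_{|I|}\,\alpha^i_I\le\sum_jA_{ij}\le R_L(f,n).$$
Now sum over $i$. The weights on each trip sum to $1$, and there are $n+1-\ell$ trips of length $\ell$. Hence
$$nR_L(f,n)\ge\sum_\ell\pi_\ell(n+1-\ell)=(n+1)\lambda(L)-(2L-1).$$

*Part 3.* For the first claim, let $n\to\infty$ in (4). For the second, note that $R(f,n)\ge R_L(f,n)$, and average (4) over $L=\lfloor\frac{n+1}2\rfloor$ and $L=\lceil\frac{n+1}2\rceil$. This gives
$$R(f,n)\ge\frac{n+1}n\,\lambda\Big(\frac{n+1}2\Big)-1>R(f^{Sd},n)-1.\qquad∎$$

### 4.2. Properties

The first property asks that a lone trip be divided in the same way wherever it takes place. SES has this property and SCS does not.

**Location independence.** There is a function $a$ such that $f_i(N,\delta^{[h,k]})=a(i-h+1,k-i+1)$ for all $1\le h\le i\le k\le n$.

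The second asks for the best protection against concentration, whatever the longest trip turns out to be.

**Minimal concentration.** For every $L$ and every stable and additive method $g$, $\sup_nR_L(f,n)\le\sup_nR_L(g,n)$.

By Theorem 4.1, minimal concentration means that $R_L(f,n)\le\lambda(L)$ for all $n$ and $L$.

**Theorem 4.2.** *A method satisfies stability, additivity, location independence and minimal concentration if and only if it is the SDS method.*

*Proof.* SDS is location independent by definition. It has the other properties by Proposition 3.2 and Theorem 4.1.

Conversely, let $f$ have the four properties. Then $\sum_{p+q=\ell+1}a(p,q)=1$ for each $\ell\ge1$. For $1\le d\le L$, put
$$B_L(d)=\max\{a(p,q):p\ge d,\ p+q\le L+1\},$$
$$F_L(d)=\max\{a(p,q):q\ge d,\ p+q\le L+1\}.$$
For $n=2L-1$ and $i=L$, these are the numbers $A_{i,i-d+1}$ and $A_{i,i+d-1}$. Also $B_L(1)=F_L(1)=1$. Proposition 3.1, minimal concentration and (3) give
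$$\sum_{d=1}^L\big(B_L(d)+F_L(d)\big)\le2\sum_{d=1}^L\omega(d). \tag{5}$$

We prove by induction on $P=1,2,4,\dots$ that $a(p,q)=\omega(\max\{p,q\})$ whenever $p+q\le P+1$. The case $P=1$ is $a(1,1)=1$. Assume the claim for $P$. Using $a(d,1)$ and $a(1,d)$, we get
$$B_L(d)\ge\omega(d)\quad\text{and}\quad F_L(d)\ge\omega(d)\qquad\text{for }d\le P\le L. \tag{6}$$

*Step 1: trips of length $2P$ are divided equally.* Take $L=2P+1$. By (5) and (6),
$$\sum_{d=P+1}^{2P+1}\big(B_L(d)+F_L(d)\big)\le1+\frac1{2P}.$$
If $p+q=2P+2$, then $p\ge P+1$ or $q\ge P+2$. Summing the weights on a trip of length $2P+1$ therefore gives
$$1\le\sum_{d=P+1}^{2P+1}B_L(d)+\sum_{d=P+2}^{2P+1}F_L(d).$$
Subtracting, $F_L(P+1)\le1/(2P)$. Exchanging the roles of $p$ and $q$ gives $B_L(P+1)\le1/(2P)$.

On a trip of length $2P$, every position has $p\ge P+1$ or $q\ge P+1$. So its $2P$ weights are all at most $1/(2P)$, and hence all equal to $1/(2P)$.

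*Step 2: the remaining trips.* Take $L=2P$. By Step 1, both $B_L(d)$ and $F_L(d)$ are at least $1/(2P)=\omega(d)$ for $P<d\le2P$. Together with (5) and (6), this forces $B_L(d)=F_L(d)=\omega(d)$ for all $d\le2P$. Hence, for $p+q\le2P+1$,
$$a(p,q)\le\min\{B_L(p),F_L(q)\}=\omega(\max\{p,q\}).$$
Both sides sum to $1$ over each trip, so they are equal. ∎

The independence of the four properties is shown in Appendix A.

## 5. Equity of the Segments Equal Sharing method

### 5.1. The smallest payoff

If the aim is to protect the worst-paid segment, the analogous requirement selects SES.

**Proposition 5.1.** *If $f$ is stable and additive and $L\le n$, then*
$$\rho_L(f,n)=\min\{\alpha^i_I:i\in I,\ |I|\le L\}\le1/L.$$
*SES is the only such method with $\rho_L(f,n)=1/L$ for all $L\le n$.*

*Proof.* Let $c$ be this minimum. For $T\in\mathcal T^N_L$ and $x\in C(T)$, we have $f_i(N,T)\ge c\sum_{I\ni i}t_I\ge cx_i$.

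Conversely, for $i\in I$, the matrix $\delta^I+\sum_{j\ne i}\delta^{\{j\}}$ has $\mathbf 1_N$ in its core, and $f$ pays $\alpha^i_I$ to $i$. This proves the formula. Finally, the smallest weight on a trip of length $L$ is at most $1/L$, with equality only for equal division. ∎

### 5.2. The Gini index

**Theorem 5.1.**

1. *For every $T\ne0$ and every $x\in C(T)$,*
$$1-G\big(f^{Se}(N,T)\big)\ge(\sqrt2-1)\big(1-G(x)\big).$$
*The constant is sharp: $\Gamma(f^{Se},n)=\sqrt2-1+O(1/n)$.*
2. *Every stable and additive method satisfies $\Gamma(f,n)\le\frac12+O(n^{-1/2})$, with an absolute implied constant.*

We first set up notation that is also used in Section 6. Let $Y$ be the set of permutations of $(1,3,\dots,2n-1)$. For $x\in\mathbb R_+^N$, define the Gini welfare
$$W(x)=\sum_{i,j}\min\{x_i,x_j\}=\min_{y\in Y}y\cdot x.$$
Then $1-G(x)=W(x)/(n\sum_ix_i)$, so the quotient defining $\Gamma$ is $W(f(N,T))/W(x)$. The function $W$ is monotone, positively homogeneous and superadditive, and $W(\mathbf 1_S)=|S|^2$. Ranking the segments by their distance from any $c\in N$ gives
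$$W(x)\le\sum_i\big(4|i-c|+1\big)x_i. \tag{7}$$

Given a stable and additive $f$ and $y\in Y$, put $\mu_j=\min_{I\ni j}\bar y_I$. Let $\mu_{(1)}\le\dots\le\mu_{(n)}$ be these numbers in increasing order.

**Lemma 5.1.**

(a) *Let $\gamma\ge0$. If $\mu_{(k)}\ge\gamma(2k-1)$ for all $y\in Y$ and all $k$, then $\Gamma(f,n)\ge\gamma$.*

(b) *For each $y$ and $k$, there is a family $\mathcal I$ of trips, each with $\bar y_I\le\mu_{(k)}$, that covers at least $k$ segments and covers no segment more than twice.*

*Proof.* (a) Choose $y\in Y$ attaining $W(f(N,T))$. By hypothesis, $\mu\ge\gamma y'$ for some $y'\in Y$. For $x\in C(T)$, Lemma 3.1 gives
$$W(f(N,T))\ge\mu\cdot x\ge\gamma\,y'\cdot x\ge\gamma W(x).$$

(b) For each of $k$ segments with the smallest $\mu_j$, take a trip attaining $\mu_j$. Pass to a minimal subfamily with the same union. Among three intervals with a common point, one lies in the union of the other two. So no segment is covered three times. ∎

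*Proof of Theorem 5.1.* Put $\sigma=\sqrt2-1$, so that $\sigma^2+2\sigma=1$.

*Part 1, the inequality.* Fix $y$ and $k$, and take $\mathcal I$ from Lemma 5.1(b). Suppose that it covers $u\ge k$ segments, of which $b$ are covered twice. Any $s$ entries of $y$ sum to at least $s^2$. For SES, $\bar y_I$ is the ordinary average of $y$ on $I$. Hence
$$u^2+b^2\le\sum_{I\in\mathcal I}\sum_{i\in I}y_i\le\mu_{(k)}\sum_{I\in\mathcal I}|I|=\mu_{(k)}(u+b).$$
Since $u^2+b^2-2\sigma u(u+b)=(b-\sigma u)^2\ge0$, we get $\mu_{(k)}\ge2\sigma u\ge2\sigma k$. Lemma 5.1(a) gives the inequality.

*Part 1, sharpness.* Let $r=\lfloor\frac{n-1}2\rfloor$ and $c=r+1$. For $j=c\pm d$ with $0\le d\le r$, let $I_j$ be the trip with end segments $j$ and $c\mp s$, where $s=\lfloor\sigma d\rfloor$. Put $T=\sum_{j=1}^{2r+1}\delta^{I_j}$. By (2), its core contains an allocation of welfare $(2r+1)^2$.

The average of $4|i-c|+1$ on $I_j$ is
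$$1+2\,\frac{d(d+1)+s(s+1)}{d+s+1}=2d\,\frac{1+\sigma^2}{1+\sigma}+O(1)=4\sigma d+O(1).$$
By (7), $W(f^{Se}(N,T))\le4\sigma r^2+O(r)$. Thus $\Gamma(f^{Se},n)\le\sigma+O(1/n)$.

*Part 2.* Let $1\le r<n/2$. For $r<c\le n-r$, put
$$T^{c,r}=\delta^{\{c\}}+\sum_{d=1}^r\big(\delta^{[c-d,c]}+\delta^{[c,c+d]}\big),\qquad D_c=\sum_i|i-c|\,f_i(N,T^{c,r}).$$
By (2), $\mathbf 1_{[c-r,c+r]}\in C(T^{c,r})$.

A trip $I=[h,h+d]$ can occur only for $c=h$ and $c=h+d$. These two occurrences together contribute at most
$$\sum_{i\in I}\alpha^i_I\big((i-h)+(h+d-i)\big)=d$$
to $\sum_cD_c$. There are at most $n$ trips of each length, so some $c$ has
$$D_c\le\frac{n\,r(r+1)}{2(n-2r)}.$$
For this $c$, (7) gives
$$\Gamma(f,n)\le\frac{2r+1+4D_c}{(2r+1)^2}\le\frac1{2r+1}+\frac n{2(n-2r)}.$$
For $n\ge5$, take $r=\lfloor\sqrt n\rfloor$. ∎

In particular, whenever equal division of the total revenue is stable, the Gini index of SES is at most $2-\sqrt2\approx0.586$. The matrices in the sharpness proof, with $n$ odd, approach this value.

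The SDS method keeps at least half of both guarantees of SES. Each of its weights on $I$ is at least $\omega(|I|)>1/(2|I|)$, so $f^{Sd}\ge\frac12f^{Se}$. It follows that $\rho_L(f^{Sd},n)>1/(2L)$ for $L\le n$, and that $\Gamma(f^{Sd},n)\ge(\sqrt2-1)/2$.

## 6. Comparison of the SES, SPS and SCS methods

Write $H_k=1+\frac12+\dots+\frac1k$.

**Proposition 6.1.** *The concentration ratios of the three methods are*
$$R(f^{Se},n)=H_{\lfloor(n+1)/2\rfloor}+H_{\lceil(n+1)/2\rceil}-1,$$
$$R(f^{Sc},n)=\frac{2\lfloor(n+1)^2/4\rfloor-1}n,\qquad R(f^{Sp},n)=\sqrt{n/2}+O(1).$$

*Proof.* For SES, $A_{ij}=1/(|i-j|+1)$, so $\sum_jA_{ij}=H_i+H_{n+1-i}-1$.

For SCS, $A_{ii}=1$, $A_{ij}=i/n$ for $j>i$, and $A_{ij}=(n+1-i)/n$ for $j<i$. So $\sum_jA_{ij}=(2i(n+1-i)-1)/n$. Both sums are largest at a middle segment, and Proposition 3.1 applies.

For SPS, scale $T$ so that $\min_{x\in C(T)}\max_ix_i=1$. Then $v(S)\le|S|$ for all $S$, and in particular $t_{\{i\}}\le1$. Fix $i$ with $z_i>0$. For any real $s\ge0$, the trips through $i$ of length at most $s$ cover at most $2s$ segments, so their revenue is at most $2s$. Hence
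$$\sum_{I\ni i,\ |I|\ge2}|I|\,t_I\ge\int_0^\infty(z_i-2s)^+\,ds=\frac{z_i^2}4 .$$
The other trips of length at least $2$ have revenue $b=Q-z_i\le n$. Since $z_i^2/4+2b\ge z_i\sqrt{2b}$,
$$\beta z_i\le\frac{z_i(z_i+b)}{z_i^2/4+2b}\le4+\sqrt{b/2}.$$
Thus $R(f^{Sp},n)\le5+\sqrt{n/2}$.

For the lower bound, put $s=\sqrt{2(n-1)}$, $r=\lceil s\rceil$ and $c=r+1$, with $n$ large enough that $2r+1\le n$. Take
$$T=T^{c,r}+\sum_{j=2r+2}^n\delta^{[j-1,j]}.$$
Then $\mathbf 1_N\in C(T)$, $z_c=2r$ and $\beta=(n-1)/(r^2-r+s^2)$. Therefore
$$f^{Sp}_c(N,T)=1+\frac{s^2}{r-1+s^2/r}\ge1+\frac s2=1+\sqrt{\frac{n-1}2}. \tag{8}$$
∎

**Proposition 6.2.** *For $n\ge2$, both $\Gamma(f^{Sc},n)$ and $\Gamma(f^{Sp},n)$ lie between $1/\sqrt{8n}$ and $8/\sqrt n$.*

*Proof.* Put $r=\lceil\sqrt n\rceil$, so that $2\le r\le n$ and $r\le2\sqrt n$.

*SCS, upper bound.* On $\delta^{[1,r]}$, SCS pays $1/n$ to each of the first $r-1$ segments and the rest to segment $r$. Its welfare is at most $1+r^2/n$. Equal division on $[1,r]$ is stable and has welfare $r$. The quotient is at most $1/r+r/n\le3/\sqrt n$.

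*SCS, lower bound.* Take $\mathcal I$ from Lemma 5.1(b), and write $\nu=\mu_{(k)}\ge1$. Each $I\in\mathcal I$ contains a segment with $y_i\le\nu$. There are at most $\nu$ such segments, so $|\mathcal I|\le2\nu$.

All SCS weights are at least $1/n$, so $\sum_{i\in I}y_i\le n\nu$ for each $I\in\mathcal I$. Summing over $\mathcal I$ gives $k^2\le2n\nu^2$. Hence $\nu\ge(2k-1)/\sqrt{8n}$, and Lemma 5.1(a) applies.

*SPS, upper bound.* Take $T=n\,\delta^{[1,r]}+\sum_{j=2}^n\delta^{[j-1,j]}$. Its core contains $(n,1,\dots,1)$, whose welfare is at least $n^2$. Also $\beta\le2/r$ and $z\le2\cdot\mathbf 1_N+n\,\mathbf 1_{[1,r]}$. So the welfare of SPS is at most $(2/r)(2n^2+nr^2)$. The quotient is at most $4/r+2r/n\le8/\sqrt n$.

*SPS, lower bound.* If $Q=0$, SPS is the only core allocation. Otherwise, let $\eta_i=t_{\{i\}}$. Each $x\in C(T)$ can be written as $\eta+x'$, with $0\le x'\le z$ and $\sum_ix'_i=Q$. Thus $f^{Sp}(N,T)=\eta+\beta z\ge\beta x$, which suffices if $\beta\ge1/\sqrt{2n}$.

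If $\beta<1/\sqrt{2n}$, superadditivity and the Cauchy–Schwarz inequality give
$$W(\eta+\beta z)\ge W(\eta)+\beta\sum_{|I|\ge2}|I|^2t_I\ge W(\eta)+\frac Q\beta\ge W(\eta)+\sqrt{2n}\,Q.$$
On the other hand, using a $y\in Y$ that attains $W(\eta)$, we get $W(x)\le W(\eta)+2nQ$. The quotient is again at least $1/\sqrt{2n}$. ∎

## 7. A practical application

The AP68 highway has $n=22$ segments. Soto-Rodríguez et al. (2025, Table 2) report its allocations under SES, SPS and SCS. Every core allocation pays some segment at least $1/22$ of the revenue, so their figures give upper bounds on the ratio observed with that traffic. Table 1 sets these beside the worst cases for a highway of the same size. The worst-case entry for SPS comes from (8).

| Method | Largest share on the AP68 | Observed ratio | $R(f,22)$ |
|---|---|---|---|
| SDS | not computed | not computed | $4.44$ |
| SES | 8.84% | $\le1.95$ | $5.12$ |
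| SPS | 6.76% | $\le1.49$ | $\ge4.50$ |
| SCS | 15.50% | $\le3.41$ | $11.95$ |

*Table 1. Observed and worst-case concentration with 22 segments.*

By (4) with $L=16$, every stable and additive method has $R(f,22)\ge42/11\approx3.82$. The recorded traffic is far from the worst case for each of the three existing methods.

## 8. Concluding remarks

Table 2 collects the results for unrestricted trips.

| Method | Concentration ratio $R$ | Gini guarantee $\Gamma$ |
|---|---|---|
| SDS | $\lambda(\frac{n+1}2)=\log_2n+O(1)$ | $\ge(\sqrt2-1)/2$ |
| SES | $2\ln n+O(1)$ | $\sqrt2-1+O(1/n)$ |
| SPS | $\sqrt{n/2}+O(1)$ | $\Theta(n^{-1/2})$ |
| SCS | $n/2+O(1)$ | $\Theta(n^{-1/2})$ |
| Any stable and additive method | $>\lambda(\frac{n+1}2)-1$ | $\le\frac12+O(n^{-1/2})$ |

*Table 2. Worst-case equity of toll allocation methods.*

Among stable, additive and location independent methods, protecting the worst-paid segment leads to equal sharing, while restraining the best-paid segment leads to dyadic sharing. The advantage of SPS observed on the AP68 depends on the traffic: on long highways, both of its guarantees in Table 2 are much weaker than those of SES.

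Two quantities remain undetermined. The best Gini guarantee that a stable and additive method can give on all highways lies between $\sqrt2-1$ and $1/2$. The best concentration ratio for a fixed $n$ is determined here only to within $1$. It would also be useful to find the counterpart of the dyadic weights on the networks of Shan and Chu (2026).

## Appendix A. Logical independence of the axioms

Each method below fails exactly one property in Theorem 4.2.

1. **Stability.** The method that always pays zero is additive and location independent, and its concentration ratio is $0$. It is not stable.

2. **Additivity.** The Dutta–Ray allocation is stable and has concentration ratio $1$. It divides $\delta^I$ equally on $I$, so it is location independent. For $n=2$, it assigns $(1,1)$ to $\delta^{\{1\}}+\delta^{[1,2]}$, whereas additivity would require $(3/2,1/2)$.

3. **Location independence.** Use SES when $n=3$ and SDS otherwise. This method is stable and additive. It has minimal concentration, because $R_1(f^{Se},3)=1$ and $R_L(f^{Se},3)\le2\le\lambda(L)$ for $L\ge2$. It divides $\delta^{[1,3]}$ differently for $n=3$ and $n=4$.

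4. **Minimal concentration.** SES has the other three properties, but $R_3(f^{Se},5)=8/3>5/2=\lambda(3)$.
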